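# Commitment over Gaussian channels with few random bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colomer, Deppe, Boche and Winter obtained commitment protocols of linearithmic length over the Gaussian channel from deterministic identification codes, but their committer needs $\Theta(n\log n)$ random bits. We determine how far this can be reduced. Fix the signal-to-noise ratio and an error $\epsilon<1/5$, and give the honest committer $n$ channel uses and $\ell$ random bits, with $\ell$ between a large constant and $n$. Against a dishonest committer, and with a fixed number $r$ of challenges from the receiver, the optimal length is, up to constant factors, the smaller of $n\log(1+\ell/\sqrt n)$ and an $r$-fold iterated exponential of $\Theta(\ell^2)$. Thus, for $\ell\le\sqrt n$, one-way protocols commit to $\Theta(\ell^2)$ bits however long the block is, and each challenge adds exactly one exponential until $\Theta(\ell\sqrt n)$ is reached. For $\ell=n^\rho$ with $0<\rho\le1$ and arbitrary interaction, the linearithmic capacity is $\rho/2$ in the honest but curious setting and $\max\{0,(2\rho-1)/4\}$ in the dishonest one. More than $n$ random bits do not raise these capacities.

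## I. Introduction

Two parties who distrust each other often need one of them to fix a value now and disclose it later. Bit-string commitment (BC) does this in two phases. Alice first interacts with Bob in a *commit phase*. She announces her message in a *reveal phase*, and Bob accepts or rejects it. Three properties are required:

- **Concealment:** the commit phase tells Bob almost nothing about the message.
- **Bindingness:** Alice cannot prepare acceptable openings of two different messages.
- **Soundness:** an honest opening is accepted.

Noiseless communication cannot provide all three against unbounded parties, but a noisy channel can [2], [3]. Over a discrete memoryless channel the optimal length is linear in the number $n$ of channel uses [4]. Over the additive white Gaussian noise (AWGN) channel $\mathcal G$ it is superlinear [5]. Colomer, Deppe, Boche and Winter quantified this through deterministic identification (DI) codes. They measure a protocol with $M$ messages by its *linearithmic rate* $\ln M/(n\ln n)$.

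**Theorem 1** (Linearithmic commitment [1]). *The linearithmic capacities of $\mathcal G$ against an honest but curious committer and against a dishonest one satisfy $\dot C_{\rm hBC}\ge\frac12$ and $\dot C_{\rm BC}\ge\frac14$.*

DI encoders need no randomness. This feature is lost in the protocol of [1], where Alice draws a uniformly random code word and so spends $\Theta(n\log n)$ random bits. Some randomness is unavoidable, since otherwise Bob could run the verification on each candidate message by himself. How much is needed? And are the *binding DI codes* introduced in [1] still the right tool when randomness is scarce?

We answer both questions. Let the honest Alice have $\ell$ random bits, and call a message from Bob a *challenge*. Write $\exp_0(z)=z$ and $\exp_{r+1}(z)=e^{\exp_r(z)}$. For fixed channel parameters, a fixed error below $1/5$, and $\ell$ between a large constant and $n$, we prove the following.

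| Committer | Challenges | Optimal $\ln M$ |
|---|---|---|
| honest but curious, $\ell\to\infty$ | any number | $(\frac12+o(1))\,n\ln\ell$ |
| dishonest, $\ell\ge\sqrt n$ | any number | $\frac n2\ln(\ell/\sqrt n)+O(n)$ |
| dishonest, $\ell\le\sqrt n$ | none | $\Theta(\ell^2)$ |
| dishonest, $\ell\le\sqrt n$ | fixed $r$ | $\Theta\big(\min\{\exp_r(\Theta(\ell^2)),\ \ell\sqrt n\}\big)$ |

The rates of Theorem 1 are the values at $\ell=n$. We also show that additional randomness does not improve them, which gives the converse left open in [1].

Below $\ell=\sqrt n$, binding DI codes obey a quadratic law that does not depend on the block length, and interaction can do far better. For example, committing to $\sqrt n$ bits takes $\Theta(n^{1/4})$ random bits without a challenge, $\Theta(\sqrt{\log n})$ with one challenge, and $\Theta(\sqrt{\log\log n})$ with two.

The main tool is an attack. With few random bits, concealment forces the code words into small clusters. We show that a cheater can superpose many words of one cluster so that, as seen from any one of them, the others are hidden by the channel noise. She thereby keeps a list of possible openings, and each challenge only shrinks the list to a power of its logarithm.

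## II. Preliminaries

After rescaling, the channel is $Y=x+Z$ with $Z\sim\mathcal N(0,I_n)$. As in [1], both honest and cheating senders must satisfy $\|x\|^2\le nP$. We write $\varphi_w$ for the density of $\mathcal N(0,wI)$, put $\varphi=\varphi_1$, and let $\Phi$ be the standard normal distribution function. We also set
$$\beta=\min\{\tfrac12,P\},\qquad F(n,\ell)=n\ln\big(1+\ell/\sqrt n\big).$$

Total variation distance and relative entropy are denoted by TV and KL. We use the following standard facts.

- Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- If two executions of a protocol differ only in the conditional laws of the channel outputs, their relative entropy is the sum of the expected relative entropies of those laws (the chain rule).
- If $J$ is uniform on a set $\mathcal C$, any estimate of $J$ from $G$ is correct with probability at most $(I(J;G)+\ln2)/\ln|\mathcal C|$ (Fano's inequality).

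**Lemma 2** (I-MMSE relation [6]). *Let $\xi$ be a bounded random vector and $\mathrm{mmse}(\gamma)=\mathbb E\|\xi-\mathbb E[\xi\mid\sqrt\gamma\,\xi+Z]\|^2$. This function is nonincreasing, and $I(\xi;\sqrt\gamma\,\xi+Z)=\frac12\int_0^\gamma\mathrm{mmse}(t)\,dt$.*

**Definition 3.** A *protocol with $\ell$ random bits and $r$ challenges* works as follows. Alice has a message $m\in[M]$ and a uniform seed $s\in\{0,1\}^\ell$, and no other randomness. Bob has unlimited private coins.

The commit phase has stages $k=0,\dots,r$, with fixed block lengths $n_k\ge0$ summing to $n$. Before each stage $k\ge1$, Bob sends a noiseless challenge $b_k$, which may depend on everything he has seen. In stage $k$, Alice sends a noiseless message $a_k$ and a channel input $x_k\in\mathbb R^{n_k}$. Both are functions of $(m,s,b_1,\dots,b_k)$. Noiseless messages come from finite sets of arbitrary size. We write $a(m,s,b)$ and $x(m,s,b)$ for the concatenations, and $V$ for Bob's final view.

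In the reveal phase Alice sends $m$ and an opening $o(m,s,b)$. Bob decides from these and $V$. The protocol is *$\epsilon$-secure* if:

a) for every strategy of Bob, his views for any two messages are within TV distance $\epsilon$;

b) every strategy of Alice *double-opens* with probability at most $\epsilon$, where double-opening means producing $(m,o)$ and $(m',o')$ with $m\ne m'$ that would both be accepted;

c) for every message, an honest execution is rejected with probability at most $\epsilon$.

As in [4], the two messages in b) may depend on Alice's view. A cheater's randomness is not limited. In the *honest but curious* setting, b) is required only for strategies that run the commit phase honestly.

Let $M_r(n,\ell)$ and $M^{\rm h}_r(n,\ell)$ be the largest numbers of messages in the dishonest and the honest but curious settings. The index $r=\infty$ denotes the supremum over $r$. Throughout, $P>0$ and $0<\epsilon<1/5$ are fixed. The positive constants $c,C$ may change from line to line, but never depend on $n$ or $\ell$.

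Section III deals with concealment. Section IV settles the honest but curious setting, and Section V the dishonest one. Section VI discusses earlier work and Section VII concludes.

## III. Proposed BC protocol and its concealment

### A. Low energy allows a short seed

We conceal by grouping code words, following the resolvability method [7] as used in [4].

**Lemma 4.** *Let $x_1,\dots,x_N$ be words with $\|x_j\|^2\le\ell/2$ and $N\ge2^\ell$. There are $M\ge N/2^{\ell+2}$ disjoint groups of $2^\ell$ indices whose average output distributions are pairwise within TV distance $2\kappa$, where $\kappa=(\sqrt e/2)^{\ell/2}$.*

*Proof.* Let $p_j(y)=\varphi(y-x_j)$, and let $\bar p$ be the average of all the $p_j$. Choose $\lfloor N/2^\ell\rfloor$ disjoint groups at random. At each $y$, the average $p$ over one group has mean $\bar p(y)$ and variance at most $2^{-\ell}N^{-1}\sum_jp_j(y)^2$. Since $\int p_j^2/\varphi=e^{\|x_j\|^2}$, the Cauchy–Schwarz inequality gives
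$$\mathbb E\int|p-\bar p|\le\Big(\int\frac{\operatorname{Var}p}{\varphi}\Big)^{1/2}\le\kappa .$$
Hence, for some choice of the groups, at least half of them are within TV distance $\kappa$ of $\bar p$. ∎

Suppose that every word has a test region. Label the words of group $m$ and their regions by $x_{m,s}$ and $\mathcal D_{m,s}$.

> **Basic protocol**
>
> *Commit phase:* Alice sends $x_{m,s}$ through the channel.
>
> *Reveal phase:* Alice announces $(m,s)$. Bob accepts if his output lies in $\mathcal D_{m,s}$.

The concealment error is at most $2\kappa$, which vanishes as $\ell\to\infty$.

### B. A short seed forces clustering

Conversely, every protocol with a short seed has low energy relative to one of a few centres. Consider an honest execution with a uniform message $J$, seed $S$, challenges $B$ and input $X=x(J,S,B)$. Given $(J,S)=(m,s)$, Bob's view has a density of the form
$$p_{m,s}(v)=g(v)\,\mathbf 1[a=a(m,s,b)]\;\varphi\big(y-x(m,s,b)\big),\tag{1}$$
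where $g$ accounts for his coins and challenges. Put $p_m=2^{-\ell}\sum_sp_{m,s}$. For $0<\delta<1$ let
$$D_\delta=12(\ell+1)+8\ln(1/\delta),$$
and define the events
$$\mathcal E_1=\{p_J(V)\le2p_1(V)\},$$
$$\mathcal E_2=\big\{\exists s:\ a(1,s,B)=a(J,S,B)\ \text{ and }\ \|x(1,s,B)-X\|^2\le D_\delta\big\}.$$

**Lemma 5.** *In an $\epsilon$-secure protocol, $\Pr(\mathcal E_1\cap\mathcal E_2)\ge1-2\epsilon-\delta$.*

*Proof.* Wherever $p_m>2p_1$ we have $p_m<2(p_m-p_1)$. Concealment therefore gives $\Pr(\mathcal E_1^c)\le2\epsilon$.

On $\mathcal E_1$, some $s$ satisfies $p_{1,s}(V)\ge2^{-\ell-1}p_{J,S}(V)$, and the right side is almost surely positive. Write $\Delta_s=x(1,s,B)-X$. By (1), this $s$ produces the observed noiseless messages and satisfies
$$\exp\big(\langle\Delta_s,Z\rangle-\|\Delta_s\|^2/2\big)\ge2^{-\ell-1}.\tag{2}$$
For each fixed $s$, every block of $\Delta_s$ is determined before the corresponding noise is drawn. Hence
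$$\mathbb E\exp\big(\langle\Delta_s,Z\rangle/2-\|\Delta_s\|^2/8\big)=1.$$
By Markov's inequality, (2) holds together with $\|\Delta_s\|^2>D_\delta$ with probability at most $2^{(\ell+1)/2}e^{-D_\delta/8}\le2^{-\ell}\delta$. Summing over $s$ gives $\Pr(\mathcal E_1\setminus\mathcal E_2)\le\delta$. ∎

## IV. Honest but curious security setting

### A. DI codes of low energy

We use the multi-layer code of [8], which builds on [9], at energy $E=\beta\ell$ with $\ell\le n$. We include the analysis because here the energy can be much smaller than the dimension.

Fix a number $t$ of layers and a constant $\tau>0$ with $t\Phi(-\tau)\le\epsilon$. Define
$$R_1=\sqrt E/2,\qquad R_{j+1}=\sqrt{\tau R_j},\qquad\gamma_j=8R_{j+1}/R_j .$$
For large $\ell$ we have $\gamma_j\le1$ for all $j\le t$.

The words are $x=\sum_{j\le t}R_je_j$. Given $e_1,\dots,e_{j-1}$, the vector $e_j$ ranges over a maximal $\gamma_j$-separated set of unit vectors orthogonal to them. All words have $\|x\|^2\le E$. A cap of chordal radius $\gamma\le1$ covers at most a fraction $\gamma^{d-1}$ of the unit sphere in $\mathbb R^d$, so the number $N$ of words satisfies
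$$\ln N\ge(n-t)\ln\frac{R_1}{8^tR_{t+1}}=(1-2^{-t})\frac n2\ln\ell-O_t(n).\tag{3}$$

The test for $x$ accepts $y$ if $\langle y-x,e_j\rangle\ge-\tau$ for all $j$. It rejects the correct word with probability at most $\epsilon$. Suppose that another word $x'$ first differs from $x$ in layer $j$, and let $\gamma=\|e_j-e_j'\|\ge\gamma_j$. Then
$$\langle x-x',e_j\rangle=\frac{R_j\gamma^2}2-\sum_{i>j}R_i\langle e_i',e_j-e_j'\rangle\ \ge\ \gamma\Big(\frac{R_j\gamma}2-2R_{j+1}\Big)\ \ge\ 16\tau .$$
So the test for $x$ accepts the input $x'$ with probability at most $\Phi(-15\tau)\le\epsilon$.

For large $\ell$, the basic protocol with this code is therefore $\epsilon$-secure in the honest but curious setting. Lemma 4 reduces (3) by only $O(\ell)$.

### B. A resampling attack

The following strategy serves in both settings. For the moment it ignores the power constraint.

> **Resampling strategy with variance $\alpha$**
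>
> 1. Alice draws $(J,S)$ uniformly and sends the honest noiseless messages $A$. She replaces the input $X$ by $U=X+\sqrt\alpha\,Z'$, where $Z'$ is fresh standard Gaussian noise.
> 2. She draws $(J',S')$ afresh from the conditional law of $(J,S)$ given $(U,A,B)$.
> 3. She prepares the honest openings belonging to $(J,S)$ and $(J',S')$.

**Proposition 6.** *Let $(K,D)$ be either $(2^\ell,D_\delta)$ or $(1,nP)$. Against a protocol satisfying a) and c), the strategy double-opens with probability at least*
$$1-4\epsilon-3\delta-3\alpha\sqrt n-2\Gamma/M,$$
*where*
$$\ln\Gamma=\frac n2\ln\Big(1+\frac{5D}{n\alpha}\Big)+2\ln K+\frac{n\alpha+1}\delta+\ln\frac1\delta .\tag{4}$$

*Proof.* Let $\tilde{\mathbb P}$ be the law of the attack. The density of $(J,S,U,V)$ is proportional to
$$\mathbf 1[a=a(m,s,b)]\,\varphi_\alpha\big(u-x(m,s,b)\big)\cdot g(v)\,\varphi(y-u).$$
So the law of $(J,S)$ given $(U,V)$ depends only on $(U,A,B)$. It follows that $(J',S',V)$ has the same law as $(J,S,V)$.

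That law is the one of an honest execution with noise variance $1+\alpha$. Its relative entropy from the true honest law is $\frac n2(\alpha-\ln(1+\alpha))\le n\alpha^2/4$, so the TV distance is at most $\alpha\sqrt n$. Each opening is thus rejected with probability at most $\epsilon+\alpha\sqrt n$. It remains to bound $\tilde{\mathbb P}(J'=J)$.

Let $\xi_1,\dots,\xi_K$ be the centres $x(1,s,B)$ in the first case, and the single centre $0$ in the second. Put $q=D/(n\alpha)$ and $w=\alpha(1+q)$. Define a comparison law $\mathbb Q$ as follows. Run the protocol honestly, then draw $U$ from the uniform mixture of the laws $\mathcal N(\xi_i,wI)$, and generate $J'$ by the same rule as in step 2. Under $\mathbb Q$, the estimate $J'$ is generated from $V$ alone. Therefore
$$\mathbb Q(J'=J,\ \mathcal E_1)\le\frac1M\sum_m\int2p_1(v)\,\mathbb Q(J'=m\mid v)\,dv=\frac2M .\tag{5}$$

For every $i$ we have $d\tilde{\mathbb P}/d\mathbb Q\le K\,\Gamma_*\Gamma_i$, where
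$$\Gamma_*=\frac{\varphi(Y-U)}{\varphi(Y-X)},\qquad\Gamma_i=\frac{\varphi_\alpha(U-X)}{\varphi_w(U-\xi_i)} .$$
Under $\tilde{\mathbb P}$ we have $\mathbb E\ln\Gamma_*=n\alpha/2$ and $\mathbb E[1/\Gamma_*]=1$. Hence $\mathbb E(\ln\Gamma_*)_+\le n\alpha+1$, and $\ln\Gamma_*\le(n\alpha+1)/\delta$ except with probability $\delta$.

Gaussian integration, carried out stage by stage, gives
$$\mathbb E\Big[\Gamma_i\exp\Big(-\frac{\|X-\xi_i\|^2}{\alpha(1+2q)}\Big)\Big]=\Big(\frac{(1+q)^2}{1+2q}\Big)^{n/2}.$$
Moreover,
$$\frac{(1+q)^2}{1+2q}\,e^{2q/(1+2q)}\le\Big(1+\frac q2\Big)\Big(1+\frac{4q}{1+2q}\Big)\le1+5q .$$
By Markov's inequality and a union bound, except with probability $\delta$, every centre with $\|X-\xi_i\|^2\le D$ satisfies $\Gamma_i\le(K/\delta)(1+5q)^{n/2}$.

By Lemma 5, such a centre exists and $\mathcal E_1$ holds, except with probability $2\epsilon+\delta+\alpha\sqrt n$. Outside these three exceptional events, $d\tilde{\mathbb P}/d\mathbb Q\le\Gamma$. With (5) we obtain
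$$\tilde{\mathbb P}(J'=J)\le2\epsilon+3\delta+\alpha\sqrt n+2\Gamma/M .$$
Adding the two rejection probabilities proves the claim. ∎

### C. The optimal length

An honest but curious Alice can generate $U$ privately, send $X$, and carry out steps 2 and 3. Take $\delta=(1-5\epsilon)/10$ and $\alpha=\delta^2/n$. By the chain rule, the relative entropy between this execution and $\tilde{\mathbb P}$ is $n\alpha/2$, so her success probability drops by less than $\delta$. Bindingness gives
$$\epsilon\ge1-4\epsilon-7\delta-2\Gamma/M,$$
and hence $M\le\Gamma/\delta$.

In (4), use the first choice of $(K,D)$ if $\ell\le n$ and the second otherwise. This yields $\ln M\le\frac n2\ln\min\{\ell,n\}+O(n)$. In (3) the number $t$ is arbitrary, and Alice can ignore any seed bits beyond the first $n$. We have proved the following.

**Theorem 7.** *For every $0\le r\le\infty$, as $\min\{\ell,n\}\to\infty$,*
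$$\ln M_r^{\rm h}(n,\ell)=\big(\tfrac12+o(1)\big)\,n\ln\min\{\ell,n\}.\qquad∎$$

## V. Main results: dishonest security setting

### A. Binding and list-binding DI codes

**Definition 8.** Words $x_1,\dots,x_N\in\mathbb R^d$ with regions $\mathcal D_j$ form an *$L$-list-binding code with error $\lambda$* if $\mathcal G(\mathcal D_j|x_j)\ge1-\lambda$ for all $j$ and, for every $u\in\mathbb R^d$, the list
$$\Lambda(u)=\{j:\mathcal G(\mathcal D_j|u)>\lambda\}$$
has at most $L$ elements. The code has *energy* $E$ if $\|x_j\|^2\le E$ for all $j$.

For $L=1$ these are binding DI codes in the sense of [1], with no power constraint on $u$.

**Lemma 9.** *Let $0<\lambda<1$, $\tau=24/\lambda$ and $T=\tau\sqrt d$. The following codes in $\mathbb R^d$ with energy $E$ and error $\lambda$ exist:*

*a) a binding code with $N\ge(E/4T)^{d/2}$;*

*b) if $16/\lambda\le E\le T$, a $96\sqrt d$-list-binding code with $N=\lfloor\exp(E\sqrt d/(128\tau))\rfloor$.*

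*Proof.* Consider the test $\|y-x\|^2\le d+T/2$. If the input $u$ has $\|u-x\|^2=q$, the statistic has mean $d+q$ and variance $2d+4q$. By Chebyshev's inequality, the test rejects $u=x$ with probability at most $8/\tau^2\le\lambda/2$. For $q\ge T$ it accepts with probability at most $8/\tau^2+16/\tau\le\lambda$.

For a), use this test with a maximal $2\sqrt T$-separated subset of the ball of radius $\sqrt E$. The bound on $N$ follows by comparing volumes.

For b), draw all coordinates of all words independently and uniformly from $\{\pm\sqrt{E/d}\}$. Add to the test the condition $\langle y,x\rangle\ge3E/4$. Since $\Phi(-\sqrt E/4)\le8/E\le\lambda/2$, the correct word is rejected with probability at most $\lambda$. Moreover, $j\in\Lambda(u)$ implies
$$\|u\|\le\sqrt T+\sqrt E\le2\sqrt T\qquad\text{and}\qquad\langle u,x_j\rangle>E/2 .$$

Let $L=\lceil64T/E\rceil$. If $L$ words lie in one list, their sum $\Sigma$ must satisfy $\|\Sigma\|^2\ge L^2E^2/(16T)$. For $L$ fixed indices, the coordinates of $\Sigma$ are independent and sub-Gaussian with variance proxy $\nu=LE/d$. Thus $\mathbb E\,e^{\|\Sigma\|^2/(4\nu)}\le2^{d/2}$, and the inequality holds with probability at most
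$$2^{d/2}e^{-dLE/(64T)}<e^{-dLE/(128T)}\le N^{-L}.$$
By a union bound, some code has no such $L$ indices. Its lists have at most $L-1<64T/E\le96\sqrt d$ elements. ∎

### B. Each challenge gains an exponential

**Theorem 10.** *For every fixed $r\ge0$ there are $c,C>0$ such that, for $C\le\ell\le n$,*
$$\ln M_r(n,\ell)\ge c\min\{\exp_r(c\ell^2),F(n,\ell)\}.$$
*Also, $\ln M_0(n,\ell)\ge\frac n2\ln(\ell/\sqrt n)-O(n)$ for $\sqrt n\le\ell\le n$. The protocols remain binding against a sender of unlimited power.*

*Proof.* We use induction on $r$, for all values of $\epsilon$ together. Unused channel inputs are set to zero.

For $r=0$, run the basic protocol with the code of Lemma 9a), taking
$$\lambda=\epsilon,\qquad E=\beta\ell,\qquad d=\min\{n,\lfloor(E/4e\tau)^2\rfloor\}.$$
Alice's input $u$ and her openings are independent of the noise. One of her two openings lies outside $\Lambda(u)$, so the protocol is binding.

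If $d<n$, then $\ln N\ge d/2\ge c\ell^2$. If $d=n$, then $\ln N\ge\frac n2\ln\frac{\beta\ell}{4\tau\sqrt n}$. The argument of this logarithm is at least $e$, so $\ln N\ge cF(n,\ell)$. Since $F(n,\ell)\ge F(\ell,\ell)=\ell\ln(1+\sqrt\ell)$, the loss $O(\ell)$ in Lemma 4 is negligible in both cases. This proves the first claim for $r=0$. The second claim follows when $d=n$, and it is trivial when $d<n$, because then $\ell=O(\sqrt n)$.

Now let $r\ge1$. If $\ell>\sqrt n$ then $F(n,\ell)\le\ell^2$, and the case $r=0$ suffices. So assume $\ell\le\sqrt n$, where $F(n,\ell)=\Theta(\ell\sqrt n)$, and put $\lambda=\epsilon/4$. By induction there is a $\lambda$-secure *inner* protocol with $\lfloor n/2\rfloor$ uses, $\lfloor\ell/2\rfloor$ random bits, $r-1$ challenges and $M'$ messages, where
$$\ln M'\ge c\min\{\exp_{r-1}(c\ell^2),\ \ell\sqrt n\}.\tag{6}$$

For the *outer* code apply Lemma 9b) with
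$$E=\beta\ell/4,\qquad d=\min\{\lfloor n/2\rfloor,\lfloor\lambda M'/96^2\rfloor\}.$$
For large $\ell$ we have $d\ge\ell^2/4$, so the hypothesis of the lemma holds. The list size $L$ satisfies $L^2\le\lambda M'$. Group the code by Lemma 4 with $\lfloor\ell/2\rfloor$ seed bits.

> **Protocol with $r$ challenges**
>
> *Commit phase:* Alice sends the outer word $x_{m,s}$. Bob sends a uniformly random function $h:[M]\to[M']$. Alice commits to $h(m)$ with the inner protocol and a fresh seed.
>
> *Reveal phase:* Alice announces $m$ and both seeds. Bob checks the outer test and the inner opening of $h(m)$.

The power constraint holds, and the soundness error is at most $2\lambda$. For concealment, first replace $h(m)$ by $h(m')$ in the inner protocol, and then replace $m$ by $m'$ in the outer one. For large $\ell$, each replacement changes Bob's view by at most $\lambda$, however he chooses $h$.

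For bindingness, let $u$ be the cheater's outer input. A double opening requires one of three events.

1. One of her two outer words lies outside $\Lambda(u)$ and passes its test. No challenge depends on the outer output, so this has probability at most $2\lambda$.
2. Two distinct messages represented in $\Lambda(u)$ collide under $h$. The list is fixed before $h$ is drawn, so this has probability at most $L^2/M'\le\lambda$.
3. She double-opens the inner protocol. This has probability at most $\lambda$.

The protocol is therefore $\epsilon$-secure. Finally,
$$\ln M\ge c\ell\sqrt d-O(\ell)\ge c\min\{\ell\sqrt n,\sqrt{M'}\}.$$
Substituting (6) and decreasing $c$ completes the induction. ∎

### C. A converse for arbitrary interaction

The protocol of [1] relies on the cheater's power constraint, so our attacks have to respect it. A small excess can be removed cheaply.

**Lemma 11.** *Suppose that a strategy double-opens with probability $p$, and that its input satisfies $\|U\|^2\le nP+2\eta\sqrt{nP}$ except with probability $\eta$. Then some strategy that always obeys the power constraint double-opens with probability at least $p-2\eta$.*

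*Proof.* Send zeros from the moment the stated bound would be exceeded. This costs at most $\eta$ and ensures $\|U\|\le\sqrt{nP}+\eta$. Next multiply every input by $\sqrt{nP}/(\sqrt{nP}+\eta)$. The input becomes admissible and moves by at most $\eta$. By the chain rule and Pinsker's inequality, this costs at most $\eta/2$. ∎

Apply Proposition 6 with $\delta=(1-5\epsilon)/10$ and $\alpha=\theta/\sqrt n$, where $0<\theta\le\delta$. Each block of $X$ is determined before the corresponding block of $Z'$, so $\mathbb E\langle X,Z'\rangle^2\le nP$. Hence
$$\mathbb E\big(\|U\|^2-nP\big)_+\le2\sqrt{\alpha nP}+n\alpha\le\big(2\sqrt{\theta P}+\theta\big)\sqrt n .$$
If $\theta$ is a small enough constant, Markov's inequality lets us use Lemma 11 with $\eta=\delta$. Bindingness then gives $\epsilon\ge1-4\epsilon-8\delta-2\Gamma/M$, that is, $M\le\Gamma/\delta$. Inserting the two choices of $(K,D)$ in (4) proves the following.

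**Theorem 12.** *For $1\le\ell\le n$,*
$$\ln M_\infty(n,\ell)\le\frac n2\ln\Big(1+\frac{C\ell}{\sqrt n}\Big)+C(\ell+\sqrt n)=O\big(F(n,\ell)\big).$$
*For every $\ell$, $\ \ln M_\infty(n,\ell)\le\frac n4\ln n+O(n)$.* ∎

### D. Superposing code words

Resampling adds noise in all $n$ directions, so the bound it gives grows with $n$. To remove this dependence, we let other code words play the role of the added noise. To make them hard to detect, we first condition on Gaussian observations, as in the measure decompositions of [11], [12].

**Lemma 13** (Superposition). *Let $L\ge2$ be an integer, $D\ge1$ and $0<\delta<1$. Let $(x_j)_{j\in\mathcal C}$ be a finite family in a ball of radius $\sqrt D$, in any dimension. There is a random triple $(J,\Lambda,U)$, independent of $Z$ and with $J\in\Lambda\subseteq\mathcal C$, such that:*

*(i) $J$ is uniform on $\mathcal C$, and given $(\Lambda,U)$ it is uniform on $\Lambda$;*

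*(ii) $\|U-x_J\|\le2L\sqrt D$;*

*(iii) the laws of $(J,U+Z)$ and $(J,x_J+Z)$ are within TV distance $\delta$;*

*(iv) if $\ln|\mathcal C|\ge L^5D^2/\delta^3$, then $|\Lambda|=L$ with probability at least $1-\delta$.*

*Proof.* If the hypothesis of (iv) fails, take $\Lambda=\{J\}$ and $U=x_J$. Assume from now on that it holds.

Let $J$ be uniform, and let $G^t$ consist of $t$ observations $x_J+Z_i/\sqrt L$ with independent standard Gaussian $Z_i$. Put
$$\bar x_t=\mathbb E[x_J\mid G^t],\qquad\mu_t=\mathbb E\|x_J-\bar x_t\|^2 .$$
The sequence $\mu_t$ is nonincreasing and nonnegative, and $\mu_0\le D$. We can therefore fix $t\le L^2D/\delta^2$ with
$$\mu_t-\mu_{t+1}\le\delta^2/L^2.\tag{7}$$

Let $J_1=J$. Draw $J_2,\dots,J_L$ so that, given $G^t$, the indices $J_1,\dots,J_L$ are independent and identically distributed. Define
$$\zeta_i=x_{J_i}-\bar x_t,\qquad U_0=\bar x_t+\sum_{i=1}^L\zeta_i=x_J+\sum_{i=2}^L\zeta_i .$$
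If the indices are distinct, set $\Lambda=\{J_1,\dots,J_L\}$ and $U=U_0$. Otherwise set $\Lambda=\{J\}$ and $U=x_J$. Property (i) holds because the indices are exchangeable given $G^t$ and $U_0$ is symmetric in them. Property (ii) holds because $\bar x_t$ lies in the ball.

We have $I(J;G^t)\le tLD/2\le L^3D^2/(2\delta^2)$. Apply Fano's inequality to the estimate $J_2$ and take a union bound over pairs. The probability of a repeated index is then at most
$$\frac{L^2}2\cdot\frac{L^3D^2/(2\delta^2)+\ln2}{\ln|\mathcal C|}\le\frac\delta2 .\tag{8}$$
This proves (iv).

For (iii), note that Lemma 2 gives, for any bounded $\zeta$,
$$\mathrm{KL}\Big(\zeta+\tfrac Z{\sqrt L}\,\Big\|\,\tfrac Z{\sqrt L}\Big)=\frac L2\,\mathbb E\|\zeta\|^2-I(\zeta;\sqrt L\,\zeta+Z)\le\frac L2\big(\mathbb E\|\zeta\|^2-\mathrm{mmse}(L)\big).$$
Apply this to $\zeta_i$ conditionally on $G^t$. The right side averages to $\frac L2(\mu_t-\mu_{t+1})$, which is at most $\delta^2/(2L)$ by (7).

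Now split the channel noise as $Z=\sum_{i=1}^LZ_i'/\sqrt L$ with independent standard Gaussian terms. Then
$$U_0+Z-x_J=\frac{Z_1'}{\sqrt L}+\sum_{i=2}^L\Big(\zeta_i+\frac{Z_i'}{\sqrt L}\Big),$$
and the summands are independent given $(G^t,J)$. By additivity and data processing, the relative entropy between $(J,U_0+Z)$ and $(J,x_J+Z)$ is at most $\delta^2/2$. Their TV distance is thus at most $\delta/2$. Replacing $U_0$ by $U$ adds at most the probability in (8). ∎

The case $L=2$ already gives a bound on binding DI codes that holds in every dimension.

**Corollary 14.** *A binding code as in Definition 8, with energy $E\ge1$ and fixed error $\lambda<1/3$, has $\ln N=O(E^2)$.*

*Proof.* Choose $\delta$ with $1-\lambda-2\delta>(1+\lambda)/2$, and suppose that $\ln N\ge32E^2/\delta^3$. By (iii) and (iv), with probability at least $1-\lambda-2\delta$ we have both $|\Lambda|=2$ and $U+Z\in\mathcal D_J$. By (i) and bindingness, this probability is at most $(1+\lambda)/2$, a contradiction. ∎

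### E. Each challenge gains at most an exponential

Fix $r$, and consider an $\epsilon$-secure protocol with $r$ challenges and $1\le\ell\le n$. For a scalar standard Gaussian $Z$, let
$$\psi(w)=\Pr(|Z|\le1)-\Pr(|w+Z|\le1).$$
This function vanishes at $0$ and is strictly increasing in $|w|$. Set
$$\eta=\frac{1-5\epsilon}{10},\qquad\delta=\frac\eta{r+1}\,\psi\Big(\frac\eta{2(r+1)}\Big),\qquad D=D_\eta=O(\ell).$$
In particular, $(r+1)\delta\le\eta$. Define list sizes by
$$L_r=2,\qquad L_{k-1}=\big\lceil\delta^{-1}2^\ell\exp(L_k^5D^2/\delta^3)\big\rceil\quad(k=r,\dots,0).$$
Suppose that $M\ge L_{-1}$. For the attack, discard messages until exactly $L_{-1}$ remain, and call their set $\Lambda_{-1}$.

> **Superposition strategy**
>
> Alice draws $J$ and $S$ uniformly. In stage $k$ she proceeds as follows.
>
> 1. She labels each $m\in\Lambda_{k-1}$ with the first seed $s$, if there is one, such that $a_k(1,s,B)=a_k(m,S,B)$ and $\|x_k(1,s,B)-x_k(m,S,B)\|^2\le D$. This uses only the challenges received so far.
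> 2. She partitions $\Lambda_{k-1}$ by label, making unlabelled messages singletons. Let $\mathcal C_k$ be the class of $J$.
> 3. She applies Lemma 13 with $L=L_k$ to the points $x_k(m,S,B)$, $m\in\mathcal C_k$, and draws $(\Lambda_k,U_k)$ from its conditional law given $J$.
> 4. She sends $U_k$ and the noiseless message common to $\mathcal C_k$.
>
> If $\Lambda_r$ has two elements, she prepares their honest openings with seed $S$.

*Symmetry.* After stage $k$, condition on $S$, on all classes, lists and inputs so far, and on Bob's view. Then $J$ is uniform on $\Lambda_k$. This follows by induction. Revealing the class makes $J$ uniform on $\mathcal C_k$, and (i) then makes it uniform on $\Lambda_k$. Bob's new data, and hence his next challenge, depend on $J$ only through the variables already conditioned on.

*Closeness to an honest execution.* Let hybrid $k$ follow the attack before stage $k$, and the honest protocol for $(J,S)$ from stage $k$ onwards. By (iii), the laws of $(J,S,V)$ in consecutive hybrids are within TV distance $\delta$. The attack is therefore within $(r+1)\delta\le\eta$ of an honest execution.

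*Survival of the list.* On the event $\mathcal E_2$ of Lemma 5, the message $J$ has a label in every stage. Under the attack, it therefore lacks a label in some stage with probability at most $2\epsilon+2\eta$.

Suppose that $|\Lambda_{k-1}|=L_{k-1}$. There are at most $2^\ell$ labels, so $J$ falls in a labelled class smaller than $\delta2^{-\ell}L_{k-1}$ with probability at most $\delta$. In any larger class, (iv) gives $|\Lambda_k|=L_k$ except with probability $\delta$. Summing over the stages,
$$\Pr(|\Lambda_r|=2)\ge1-2\epsilon-4\eta .$$

*Acceptance.* The opening of $J$ is rejected with probability at most $\epsilon+\eta$. By symmetry, the same bound holds for the event that $|\Lambda_r|=2$ and the other opening is rejected. The strategy thus double-opens with probability at least $1-4\epsilon-6\eta$.

*Power.* Write $X_k=x_k(J,S,B)$ and $W_k=U_k-X_k$. Let $e_k=X_k/\|X_k\|$, or $e_k=0$ if $X_k=0$. Applying (iii) to the event $|\langle e_k,Y_k-X_k\rangle|\le1$ gives $\mathbb E\,\psi(\langle e_k,W_k\rangle)\le\delta$. By Markov's inequality, except with probability $\eta$ we have $|\langle e_k,W_k\rangle|\le\eta/(2(r+1))$ for every $k$. In that case (ii) gives
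$$\|U\|^2\le nP+\eta\sqrt{nP}+4(r+1)L_0^2D .$$
If $4(r+1)L_0^2D\le\eta\sqrt{nP}$, Lemma 11 provides an admissible strategy that succeeds with probability at least $1-4\epsilon-8\eta>\epsilon$. This contradicts bindingness.

We conclude that either $M<L_{-1}$ or $\sqrt n\le C\ell L_0^2$. In the second case, Theorem 12 applied to the original protocol gives $\ln M\le C\ell\sqrt n\le C\ell^2L_0^2$. So, for one constant $C\ge1$, we have in both cases
$$\ln M\le C\ell^2L_0^5\qquad\text{and}\qquad\ln L_{k-1}\le C\ell^2L_k^5 .$$

Define $z_1=32C\ell^2$ and $z_{i+1}=C\ell^2e^{5z_i}$. Then $\ln M\le z_{r+1}$. Since $10C\ell^2\le e^{z_i}$, we have $10z_{i+1}\le e^{10z_i}$, and so $z_{r+1}\le\exp_r(320C\ell^2)$. This proves the following.

**Theorem 15.** *For every fixed $r\ge0$ there is $C$ such that $\ln M_r(n,\ell)\le\exp_r(C\ell^2)$ for all $1\le\ell\le n$.* ∎

### F. The optimal length and the linearithmic capacities

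Theorems 10, 12 and 15 together give our main result.

**Theorem 16.** *Fix $P>0$ and $0<\epsilon<1/5$.*

*a) For every integer $r\ge0$ there are $c,C>0$ such that, for all $C\le\ell\le n$,*
$$c\min\{\exp_r(c\ell^2),F(n,\ell)\}\ \le\ \ln M_r(n,\ell)\ \le\ C\min\{\exp_r(C\ell^2),F(n,\ell)\}.$$

*b) For $\ell\ge\sqrt n$, uniformly in $0\le r\le\infty$,*
$$\ln M_r(n,\ell)=\frac n2\ln\frac{\min\{\ell,n\}}{\sqrt n}+O(n).\qquad∎$$

**Corollary 17.** *With $\ell=\lceil n^\rho\rceil$ random bits, $0<\rho\le1$, and arbitrary interaction, the linearithmic capacities of $\mathcal G$ are*
$$\dot C_{\rm hBC}=\frac\rho2,\qquad\dot C_{\rm BC}=\max\Big\{0,\frac{2\rho-1}4\Big\}.$$
*With no limit on $\ell$ they are $\frac12$ and $\frac14$. All these rates are achieved without noiseless communication in the commit phase.*

*Proof.* Theorems 7, 12 and 16b) give these rates for every fixed $\epsilon<1/5$, and the basic protocol attains them. Letting $\epsilon$ tend to zero slowly enough with $n$ gives vanishing errors. ∎

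## VI. Relation to previous constructions

The closest work is [1], from which we take the model and the notion of a binding DI code. We know of no earlier tradeoff between the committer's randomness and the committed length over the Gaussian channel. Several of our ingredients are known, however.

The basic protocol has the form used by Winter, Nascimento and Imai [4], whose seed has about $nI(X;Y)$ bits. Lemma 9a) is the packing construction of [5], run in a dimension matched to the energy. The code of Section IV-A is that of [8].

Hash challenges that narrow down a set of viable openings appear in [3] and [10]. There the hash value is announced, whereas here it is committed to recursively. Recursive hashing also gives iterated-logarithm key lengths in interactive authentication [14], [15]. Hayashi [16] derives commitment from list decoding, with a list that the receiver computes from his output. The list in Definition 8 is determined by the cheater's input.

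On the converse side, the principle that the input and the transcript determine the message comes from [4]. A noisy copy of the input is used in the converse of [10] for unfair noisy channels, and hypothesis-testing converses for commitment are given in [13]. The choice of $t$ in Lemma 13 is the telescoping argument behind Eldan's decomposition [11], in the form given by El Alaoui and Montanari [12]. What we add is the clustering of Lemma 5, the superposition of posterior samples as an attack, its iteration through the challenges, and the protocols that match it.

## VII. Discussion and conclusions

Commitment can be built from deterministic codes, but the rates of [1] require $n^{1-o(1)}$ random bits. Against a dishonest committer, even a positive linear rate requires $\Omega(\sqrt n)$ of them.

The same threshold marks the limit of binding DI codes. Above it, they are optimal up to $O(n)$ among all interactive protocols. Below it, they give $\Theta(\ell^2)$ bits, while list-binding codes with a single challenge give $\Theta(\ell\sqrt n)$ bits as soon as $\ell\ge C\sqrt{\log n}$.

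Some questions remain open. Our constants depend on $r$, so we do not know whether a bounded seed allows unbounded length against a dishonest committer when the number of challenges grows. We have not optimised the dependence on $\epsilon$, and our codes are not explicit. Finally, the converses use the length of the seed. A committer who has plenty of randomness but must keep the *opening* short may face a different tradeoff.
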